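# Finite Length of the Smoothing Proximal Gradient Algorithm with Extrapolation without Support Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing proximal gradient algorithm with extrapolation (SPGE) of Zhang, Yang, Li and Zhang for a nonsmooth convex loss with the capped-$l_1$ penalty. Known convergence results for a general convex loss assume a small cap, so that one convex piece of the objective is identified after finitely many steps. We remove this assumption. For every cap, and without the Kurdyka–Łojasiewicz property, the SPGE iterates have finite length and converge to a lifted stationary point when the smoothing exponent $\sigma$ lies in $(1/2,1)$. This holds although the active piece may change infinitely often. The rate of the squared proximal residual improves to $o(k^{-2(1-\sigma)})$. For $\sigma\le1/2$ the iterates may diverge. Convergence persists under Nesterov extrapolation without restart. So does finite length, if the cap is small or the active piece is updated at geometrically spaced times. The main tool is an inequality for polygonal lines in $\mathbb R^n$.

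## 1. Introduction

This paper concerns the capped-$l_1$ model

$$\min_{x\in\mathcal X}\ \mathcal F(x):=f(x)+\lambda\Phi(x),\qquad \Phi(x)=\sum_{i=1}^n\min\{1,|x_i|/v\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is a closed, possibly unbounded box containing $0$, $f:\mathbb R^n\to\mathbb R$ is convex, and $\lambda,v>0$. When $f$ has Lipschitz constant $L_f$ and the cap is small, in particular $v<\lambda/L_f$, Bian and Chen [4] showed that (1) is an exact relaxation of the $l_0$ regularization problem.

Put $\theta_1(t)=0$, $\theta_2(t)=t/v-1$ and $\theta_3(t)=-t/v-1$. For $d\in\mathbb D^n:=\{1,2,3\}^n$ define

$$\Phi^d(x)=\sum_{i=1}^n\big(|x_i|/v-\theta_{d_i}(x_i)\big),\qquad \mathcal F^d=f+\lambda\Phi^d.\tag{2}$$

Each *piece* $\mathcal F^d$ is convex, and $\mathcal F=\min_d\mathcal F^d$. At $x$ the minimum is attained by $d^x$, where $d^x_i=1,2,3$ according as $|x_i|<v$, $x_i\ge v$, $x_i\le-v$.

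Bian and Chen combined smoothing with proximal gradient steps and proved convergence of the iterates for a small cap. Extrapolation is the usual way to speed up such methods [3, 10]. Zhang, Yang, Li and Zhang [19] added it to obtain the SPGE algorithm. Their smoothing parameter $\mu_k$ is either kept or reset to $\mu_0k^{-\sigma}$, and their extrapolation coefficients satisfy

$$\beta_k^2\le\Big(1-a\frac{\mu_{k+1}}{\mu_k}\Big)\frac{\mu_{k+1}}{\mu_k},\qquad 0<a<1.\tag{3}$$

Their main result [19, Theorem 3.7] asserts that, for $v<\lambda/L_f$ and $\sigma\in(0,1)$, the iterates have finite length, $\sum_k\|x^{k+1}-x^k\|<\infty$, and converge to a lifted stationary point. They also bound the least squared proximal residual by $O(k^{-(1-\sigma)})$. Their proof of finite length infers a positive lower bound on a partial derivative from Lipschitz continuity of the gradient. This step is not valid, and Example 4.2 below shows that the assertion fails for $\sigma\le1/2$.

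Other work has improved the rates. Bian and Wu obtained convergent iterates and the rate $o(\ln^pk/k)$, $1/2<p\le1$, for convex problems [5] and for a hard thresholding method [6]. H. Tao, Wu and Bian [15] obtained convergent iterates and the rate $o(1/k)$ for (1) by a restarted ADMM. Their method needs a small cap and a loss $g(Ax)$ with a computable proximal map of $g$. The nonconvex analyses in [4, 6, 15] all show that the problem becomes convex after finitely many steps.

Less is known about length. M. Tao [17] proved finite length for variable smoothing under a Kurdyka–Łojasiewicz (KL) assumption, and gave divergent examples for related splitting methods [16]. Wu, Wei and Bian [18] avoid the KL property by adding dry friction, but their limit is only an approximate local minimizer. For a single convex function, gradient curves and proximal gradient sequences are self-contracted, and therefore have finite length when bounded [7, 8, 9]. Momentum can destroy finite length [13].

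The small cap is a strong restriction. For instance, it makes $x=0$ a local minimizer whatever the data are. Without it, the active piece may change infinitely often (Example 4.1), so a reduction to one convex problem is unavailable. We prove the following for arbitrary $\lambda,v>0$, with no KL assumption and no global Lipschitz assumption on $f$.

1. The SPGE algorithm of [19], unchanged, has finite length and converges to a lifted stationary point for $\sigma\in(1/2,1)$. The exponent in the residual rate doubles (Theorem 3.7 and Corollary 3.8).
2. Convergence also holds for Nesterov coefficients $\beta_k\to1$, without restart or safeguard. The length remains finite if the cap is small or the piece is updated at geometrically spaced times (Theorems 3.6 and 3.7, Corollary 3.9).
3. Our smoothing condition for convergence is necessary. Our condition for finite length is necessary for regular schedules (Examples 4.2 and 4.3).

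Section 2 contains the preliminaries and the geometric inequality. Section 3 gives the algorithm and its analysis, Section 4 gives the examples, and Section 5 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is the closed unit ball. The letters $C,c$ denote positive constants that do not depend on the running index and may change from line to line.

## 2. Preliminaries and a geometric inequality

We use the following form of the stationarity notion of [4]. It is equivalent to the original one by the subdifferential sum rule.

**Definition 2.1.** A point $x\in\mathcal X$ is a *lifted stationary point* of (1) if, for some $d\in\mathbb D^n$, we have $\mathcal F^d(x)=\mathcal F(x)$ and $x$ minimizes $\mathcal F^d$ over $\mathcal X$.

**Assumption 1.** $\mathcal F$ is level bounded on $\mathcal X$.

The next lemma has a geometric meaning. Take a polygonal line in a fixed bounded set, and add up the distances from each vertex to the convex hull of the later vertices. Up to a constant, this sum is an arbitrarily small fraction of the length of the line. The small fraction is what allows us to add the contributions of several pieces.

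The proof borrows two ideas from the theory of self-contracted curves: an integrated support function [8, 9] and induction on the dimension [14].

**Lemma 2.2.** *For all $n\ge0$ and $\varepsilon>0$ there is a constant $C(n,\varepsilon)$ with the following property. Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^n$ with gradients $p_1,\dots,p_N$. Suppose that $\nu_i\in\mathbb B$, $\delta_i\ge0$ and $D\ge0$ satisfy*

$$\ell_j(\nu_i)\le\ell_i(\nu_i)-\delta_i\quad(j>i),\qquad \ell_j(\nu_i)\le\ell_i(\nu_i)-\delta_i+D\quad(j\le i).\tag{4}$$

*Then*

$$\sum_{i=1}^N\delta_i\le C(n,\varepsilon)D+\varepsilon\sum_{i=1}^{N-1}\|p_{i+1}-p_i\|.\tag{5}$$

**Proof.** For $n=0$ the $\ell_i$ are numbers, and $\sum_{i<N}\delta_i\le\ell_1-\ell_N\le D-\delta_N$.

Let $n\ge1$ and assume the result in dimension $n-1$. Put

$$C'=C(n-1,\varepsilon/2),\qquad \rho=\min\{1,\varepsilon/(6C'+2)\},\qquad \Lambda_i=\sum_{j<i}\|p_{j+1}-p_j\|.$$

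Define convex functions by $h_{N+1}=\max_j\ell_j-D$ and $h_i=\max\{\ell_i,h_{i+1}\}$. They are nonincreasing in $i$, and (4) gives

$$h_1-h_{N+1}=D,\qquad h_{i+1}(\nu_i)\le\ell_i(\nu_i)-\delta_i.\tag{6}$$

Call a set of indices *thin* if its points $\nu_i$ lie within distance $\rho$ of some affine hyperplane. Split $\{1,\dots,N\}$ into consecutive intervals $I=\{r,\dots,s\}$, ending each one as soon as it ceases to be thin, or at $N$. Then $I\setminus\{s\}$ is thin, and only the last interval can be thin itself. Write

$$\Lambda_I=\Lambda_s-\Lambda_r,\qquad D_I=\max_{\mathbb B}(h_r-h_{s+1})\le D.$$

*Step 1: the sum over one interval.* For $i,j\in I$, (6) gives

$$\ell_j(\nu_i)\le h_r(\nu_i)\le h_{s+1}(\nu_i)+D_I\le\ell_i(\nu_i)-\delta_i+D_I.$$

In particular, $\delta_s\le D_I$.

Let $\Pi$ be a hyperplane showing that $I\setminus\{s\}$ is thin, and let $\nu_i'$ be the projection of $\nu_i$ onto $\Pi$. Take the projection of $0$ as the origin of $\Pi$, so that $\nu_i'$ lies in the unit ball of $\Pi$. For $i\in I\setminus\{s\}$, replacing $\nu_i$ by $\nu_i'$ changes the value of $\ell_j-\ell_i$ by at most $\rho|\Lambda_j-\Lambda_i|$.

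Hence the restrictions to $\Pi$ of $\ell_j-\rho\Lambda_j$, $j\in I\setminus\{s\}$, satisfy (4) at the points $\nu_i'$, with the same $\delta_i$ and with $D_I+2\rho\Lambda_I$ in place of $D$. Their gradients are orthogonal projections of the $p_j$. The induction hypothesis yields

$$\sum_{i\in I}\delta_i\le(C'+1)D_I+(2C'\rho+\varepsilon/2)\Lambda_I.\tag{7}$$

*Step 2: a bound on $D_I$.* Suppose that $I$ is not thin. We claim that

$$D_I\le\rho\Lambda_I+2\,n!\,(8/\rho^2)^n\int_{\mathbb B}(h_r-h_{s+1}).\tag{8}$$

We may assume $D_I>\rho\Lambda_I$. Let $U=\operatorname{conv}\{\nu_i:i\in I\}$. We can select $n+1$ of these points in turn, each after the first at distance more than $\rho$ from the affine hull of its predecessors. Thus $\operatorname{vol}U\ge\rho^n/n!$.

Let $\xi\in\mathbb B$ attain $D_I$. Since $D_I>0$, we have $h_r(\xi)=\ell_j(\xi)$ for some $j\in I$. The function $\psi=\ell_j-h_{s+1}$ is concave, and $\psi(\xi)=D_I$. For $i\in I$,

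$$\psi(\nu_i)\ge(\ell_j-\ell_i)(\nu_i)\ge(\ell_j-\ell_i)(\xi)-2\Lambda_I\ge-2\Lambda_I.$$

On the set $(1-\rho/8)\xi+(\rho/8)U\subseteq\mathbb B$, concavity therefore gives

$$h_r-h_{s+1}\ge\psi\ge\tfrac78D_I-\tfrac14\rho\Lambda_I\ge\tfrac12D_I.$$

Integrating over this set proves (8).

*Step 3: summation.* Insert (8) into (7), using $D_I\le D$ for the last interval. The integrals telescope to at most $D\operatorname{vol}\mathbb B$. The coefficient of $\sum_I\Lambda_I\le\Lambda_N$ is at most $(3C'+1)\rho+\varepsilon/2\le\varepsilon$. This proves (5). ∎

**Corollary 2.3.** *Let $\{p_i\}\subset\mathbb R^n$ and $\{\tau_i\},\{\delta_i\}\subset\mathbb R$ be bounded sequences, let $\nu_i\in\mathbb B$, and let $J\ge1$ be an integer. Give each index a label from a finite set. Suppose that*

$$\langle\nu_i,p_i-p_j\rangle+\tau_j-\tau_i\ge\delta_i\tag{9}$$

*whenever $j\ge i+J$ and $i,j$ have the same label. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N$,*

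$$\sum_{i\le N}\delta_i\le C_\varepsilon+\varepsilon\sum_{i<N}\|p_{i+1}-p_i\|.$$

**Proof.** Discard the indices with $\delta_i\le0$. Divide the others into finitely many classes by label and by residue modulo $J$. In each class, the functions $\ell_i=\langle\cdot,p_i\rangle-\tau_i$ satisfy (4) with

$$D=\sup_{i,j}\big(\|p_i-p_j\|+|\tau_i-\tau_j|+|\delta_i|\big).$$

Passing to a subsequence does not increase length. Apply Lemma 2.2 to each class, with $\varepsilon$ divided by the number of classes, and add the results. ∎

## 3. The SPGE algorithm and its convergence analysis

**Definition 3.1.** A function $\tilde f:\mathbb R^n\times[0,\bar\mu]\to\mathbb R$ with $\tilde f(\cdot,0)=f$ is a *smoothing function* of $f$ if there are $\tilde L,\kappa>0$ such that:

1. for $\mu>0$, $\tilde f(\cdot,\mu)$ is differentiable, and on $2\mathcal X-\mathcal X$ it is convex with a $\tilde L/\mu$-Lipschitz gradient;
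2. $|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|$ for $x\in\mathcal X$ and $\mu,\mu'\in[0,\bar\mu]$.

These conditions come from [4, 19]. We state the first on $2\mathcal X-\mathcal X$ because this set contains all extrapolated points.

**Algorithm 1 (SPGE with general parameters).** Take $L>\tilde L$, $x^{-1}=x^0\in\mathcal X$ and $\beta_{-1}=0$. Let $\mu_k\in(0,\bar\mu]$ be nonincreasing, let $0\le\beta_k\le\sqrt{\mu_{k+1}/\mu_k}$, and put $s_k=\mu_k/L$. For $k=0,1,\dots$:

*Step 1.* Set $d^k=d^{x^k}$.

*Step 2.* Set $y^k=x^k+\beta_{k-1}(x^k-x^{k-1})$ and

$$x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle\nabla\tilde f(y^k,\mu_k),x\rangle+\frac{\|x-y^k\|^2}{2s_k}+\lambda\Phi^{d^k}(x)\Big\}.\tag{10}$$

The parameters may be chosen adaptively, since our hypotheses concern only the values they take. Define

$$t_k=1+\beta_k+\beta_k\beta_{k+1}+\cdots,\qquad w_k=s_kt_k,\qquad T_k=\sum_{i=0}^kw_i,\qquad \gamma_k=1-\beta_k^2\frac{\mu_k}{\mu_{k+1}}.$$

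The sequence $t_k$ is that of Attouch and Cabot [2]. It satisfies $t_k=1+\beta_kt_{k+1}$.

**Assumption 2.** All $t_k$ are finite, $\sum_kT_k\mu_k=\infty$, and one of the following holds:

- **(D1)** $\bar\beta:=\sup_k\beta_k<1$;
- **(D2)** $w_k/T_k\to0$, $\ \liminf\gamma_kt_k>0$ and $\liminf\gamma_kT_k/w_k>3$.

Condition (D1) covers (3), and (D2) covers Nesterov extrapolation. Under (D2) we fix $\vartheta\in(0,1)$ such that $3w_k\le\vartheta\gamma_kT_k$ for large $k$. Assumptions 1 and 2 are in force through Theorem 3.7.

We consider two conditions on the smoothing parameters:

$$\textbf{(S1)}\quad\sum_kw_k\mu_k<\infty,\qquad\qquad\textbf{(S2)}\quad\sum_kw_k\sqrt{\mu_k/T_k}<\infty.$$

Condition (S2) implies (S1). Indeed, $\mu_k/T_k$ is nonincreasing, so $\sqrt{T_k\mu_k}$ is bounded by the sum in (S2).

**Lemma 3.2.** *We have $T_k\to\infty$, $w_k/T_k\to0$, $t_kw_k\le T_k$ for large $k$, and $\sum_k1/t_k=\infty$.*

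**Proof.** If $T_k$ were bounded, then $\sum\mu_k$ and $\sum T_k\mu_k$ would be finite. Thus $T_k\to\infty$. Under (D1), $t_k$ and $w_k$ are bounded, which gives the next two claims.

Under (D2), put $A_k=t_kw_k$. For large $k$,

$$(1-\gamma_k)A_{k+1}=s_k(t_k-1)^2\ge A_k-2w_k,\qquad(1-\gamma_k)T_k\le T_{k-1}-2w_k.$$

Hence $A_k-T_{k-1}\le(1-\gamma_k)(A_{k+1}-T_k)$. Iterating gives

$$A_k-T_{k-1}\le s_k(\beta_k\cdots\beta_{m-1}t_m)^2\qquad(m>k).$$

The expression in parentheses is a tail of the series for $t_k$, so it tends to $0$ as $m\to\infty$. Thus $A_k\le T_k$.

In both cases $1/t_k\ge w_k/T_k$ for large $k$. The series $\sum w_k/T_k$ diverges because $T_k\to\infty$. ∎

Let $k_j=\min\{k:T_k\ge2^j\}$, so that $T_{k_j}/2^j\to1$. We call $\{k:k_j<k\le k_{j+1}\}$ the $j$th *block*.

For parameters fixed in advance, we also consider a **delayed variant** of Algorithm 1. It performs Step 1 only at $k=0$ and at the first index of each block, and otherwise sets $d^k=d^{k-1}$. The momentum is never reset. Lemmas 3.3–3.5 and Theorem 3.6 apply to both variants.

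Put $\eta=1-\tilde L/L>0$ and

$$\Delta_k=x^{k+1}-x^k,\qquad G_k=\frac{y^k-x^{k+1}}{s_k},\qquad K_k=\frac{\|\Delta_k\|^2}{2s_k}.$$

Our auxiliary sequence, a variant of the one in [19], is

$$H_k=\tilde F_k(x^{k+1})+K_k,\qquad\text{where }\tilde F_k=\tilde f(\cdot,\mu_k)+\kappa\mu_k+\lambda\Phi^{d^k}.$$

By Definition 3.1, on $\mathcal X$ we have

$$\mathcal F^{d^k}\le\tilde F_k\le\mathcal F^{d^k}+2\kappa\mu_k,\qquad \tilde F_k\le\tilde F_m+2\kappa(\mu_k-\mu_m)\ \text{ if }m\ge k,\ d^m=d^k.\tag{11}$$

**Lemma 3.3.** *For all $z\in\mathcal X$,*

$$\tilde F_k(x^{k+1})-\tilde F_k(z)+\frac\eta2s_k\|G_k\|^2\le\frac{\|z-y^k\|^2-\|z-x^{k+1}\|^2}{2s_k}=\langle G_k,x^{k+1}-z\rangle+\frac{s_k}2\|G_k\|^2.\tag{12}$$

*Moreover,*

$$H_k-H_{k+1}\ge\gamma_kK_k+\frac\eta2s_{k+1}\|G_{k+1}\|^2,\tag{13}$$

$$\mathcal F(x^{k+1})\le\mathcal F^{d^{k+1}}(x^{k+1})\le\mathcal F^{d^k}(x^{k+1})\le H_k-K_k.\tag{14}$$

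*The sequences $\{x^k\}$ and $\{K_k\}$ are bounded, and $H_k$ decreases to a finite limit $\zeta$.*

**Proof.** The objective in (10) is $1/s_k$-strongly convex. Compare its values at $z$ and at its minimizer $x^{k+1}$. Then add the descent inequality for $\tilde f(\cdot,\mu_k)$ between $y^k$ and $x^{k+1}$, and the convexity inequality between $y^k$ and $z$. This gives (12).

The choice of $d^{k+1}$ and (11) give (14). That choice and Definition 3.1 also give $\tilde F_{k+1}(x^{k+1})\le\tilde F_k(x^{k+1})$. Hence (12) at index $k+1$, with $z=x^{k+1}$, yields (13). The remaining claims follow from (13), (14) and Assumption 1. ∎

Summation by parts gives, for $m<M$,

$$\sum_{k=m}^{M-1}T_k(H_k-H_{k+1})+T_M(H_M-\zeta)=T_m(H_m-\zeta)+\sum_{k=m+1}^Mw_k(H_k-\zeta).\tag{15}$$

For convex problems, one studies second differences of the squared distance to a fixed minimizer [1, 2]. Here the comparison point must move with the piece. We therefore use functions of the form

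$$V(x)=\min_{z\in Z}\big\{\tfrac12\|x-z\|^2+\pi(z)\big\},\tag{16}$$

where $Z\subseteq\mathcal X$ is nonempty and compact and $\pi:Z\to\mathbb R$ is lower semicontinuous. Such a function $V$ is continuous. We denote by $z^k$ a minimizer in (16) for $x=x^k$.

**Lemma 3.4.** *Let $\Psi_k=V(x^k)+t_k\big(V(x^{k+1})-V(x^k)\big)$. For $k\ge1$,*

$$\Psi_k-\Psi_{k-1}+w_k\big(H_k-\mathcal F^{d^k}(z^k)\big)\le E_k:=2w_{k-1}K_{k-1}+w_kK_k+2\kappa w_k\mu_k.\tag{17}$$

**Proof.** Write $\beta=\beta_{k-1}$ and $Q=\frac12\|\cdot-z^k\|^2+\pi(z^k)$. Then $V\le Q$, with equality at $x^k$. Since $t_{k-1}-1=\beta t_k$,

$$\begin{aligned}(\Psi_k-\Psi_{k-1})/t_k&=V(x^{k+1})-(1+\beta)V(x^k)+\beta V(x^{k-1})\\&\le Q(x^{k+1})-(1+\beta)Q(x^k)+\beta Q(x^{k-1})\\&=Q(x^{k+1})-Q(y^k)+\tfrac12\beta(1+\beta)\|\Delta_{k-1}\|^2\\&\le-s_k\big(H_k-K_k-\mathcal F^{d^k}(z^k)-2\kappa\mu_k\big)+\beta\|\Delta_{k-1}\|^2.\end{aligned}$$

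The last line uses (11), (12) and $\beta\le1$. Multiply by $t_k$ and use $\beta t_k\le t_{k-1}$. ∎

We now choose $\pi$ to favor points at which many pieces are at most $\zeta$.

**Lemma 3.5.** *Let $x^*$ be an accumulation point of $\{x^k\}$. There is a function $V$ of the form (16) such that:*

1. *$\mathcal F^{d^k}(z^k)\le\zeta$ for all large $k$;*
2. *$V(x^k)\to V(x^*)$ implies $x^k\to x^*$.*

**Proof.** The set $Z=\{z\in\mathcal X:\mathcal F(z)\le\zeta\}$ is compact. By (14), it contains every accumulation point. For $z\in Z$ let $I(z)=\{d:\mathcal F^d(z)\le\zeta\}$. This set is nonempty, and $I(z')\subseteq I(z)$ for $z'\in Z$ near $z$.

For each $R>0$ there is $r>0$ with the following property:

$(*)$ If $x,z\in Z$ and $\|x-z\|\le r$, then some $z'\in Z$ satisfies $\|z'-x\|\le R$ and $I(z')\supseteq I(x)\cup I(z)$.

Otherwise, violating pairs with $r\to0$ would have a common subsequential limit. This limit would serve as $z'$ for all late pairs of the subsequence.

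Choose $\rho>0$ so that $\mathcal F^d>\zeta$ on $x^*+\rho\mathbb B$ for every $d\notin I(x^*)$. Put $r_{3^n}=\rho/2$. For $i=3^n-1,\dots,1$, choose $0<r_i\le r_{i+1}/2$ so that $(*)$ holds with $r=r_i$ and $R=r_{i+1}/2$. Let $V_0$ be given by (16) with the lower semicontinuous function

$$\pi(z)=-\tfrac12r_{|I(z)|}^2.$$

Then $V_0<0$ on $Z$, and $V_0\ge-\rho^2/8$ everywhere.

We claim that if $x\in Z$ and $z$ attains $V_0(x)$, then $I(x)\subseteq I(z)$. Let $i=|I(z)|$. Since $V_0(x)<0$, we have $\|x-z\|\le r_i$. If the inclusion failed, then $i<3^n$, and $(*)$ would give $z'$ with $|I(z')|>i$ and $\|z'-x\|\le r_{i+1}/2$. This leads to the contradiction

$$V_0(x)\le\tfrac18r_{i+1}^2-\tfrac12r_{i+1}^2<-\tfrac12r_i^2\le V_0(x).$$

Next, let $z_0^k$ attain $V_0(x^k)$. We show that $d^k\in I(z_0^k)$ for large $k$. If not, pass to a subsequence on which

$$d^k=d,\qquad I(z_0^k)=I\not\ni d,\qquad x^k\to x,\qquad z_0^k\to z.$$

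By (14), $x\in Z$ and $d\in I(x)$. By continuity, $I(z)\supseteq I$ and $V_0(x)=\frac12\|x-z\|^2-\frac12r_{|I|}^2$. Minimality forces $I(z)=I$, so $z$ attains $V_0(x)$. The claim gives $d\in I$, a contradiction.

Finally, lower $\pi(x^*)$ to $-\rho^2/2$. This produces

$$V=\min\big\{V_0,\ \tfrac12\|\cdot-x^*\|^2-\tfrac12\rho^2\big\}.$$

For large $k$ we have $V_0(x^k)<0$. If the second term attains $V(x^k)$, it follows that $\|x^k-x^*\|<\rho$. Then $d^k\in I(x^*)$ for large $k$, by (14) and the choice of $\rho$. This proves the first assertion. The second follows from $V(x^*)=-\rho^2/2<\inf V_0$. ∎

**Theorem 3.6.** *Suppose that (S1) holds. Then $\{x^k\}$ converges to a lifted stationary point $x^*$ of (1), $\mathcal F(x^*)=\zeta$, and*

$$\mathcal F(x^{k+1})-\mathcal F(x^*)\le H_k-\zeta=o(1/T_k),\qquad\sum_kT_k(H_k-H_{k+1})<\infty,\qquad\sum_kE_k<\infty.\tag{18}$$

**Proof.** Take an accumulation point $x^*$ and the function $V$ of Lemma 3.5. We have

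$$V(x^{k+1})=(1-1/t_k)V(x^k)+\Psi_k/t_k,\qquad t_k\ge1,\qquad\sum_k1/t_k=\infty.$$

Consequently, if $\Psi_k$ has a limit in $[-\infty,\infty)$, then $V(x^k)$ has the same limit. In particular, $\Psi_k$ cannot tend to $-\infty$.

Fix a large $m$ and put $S_M=\sum_{k=m+1}^Mw_k(H_k-\zeta)$. Under (D2), (13) gives $3w_kK_k\le\vartheta T_k(H_k-H_{k+1})$. Together with (15) and (S1), this yields

$$\sum_{k=m+1}^ME_k\le\vartheta S_M+C.\tag{19}$$

Under (D1), the recursion $\Delta_k=\beta_{k-1}\Delta_{k-1}-s_kG_k$ and (13) give

$$\sum_k\|\Delta_k\|^2\le(1-\bar\beta)^{-2}\sum_ks_k^2\|G_k\|^2<\infty.$$

Since $w_kK_k=t_k\|\Delta_k\|^2/2$ and $t_k$ is bounded, (19) then holds with $\vartheta=0$.

Summing (17) gives $\Psi_M+(1-\vartheta)S_M\le C$. Hence $S_M$ is bounded. Both series in (18) converge, by (15) and (19). For $k>i$,

$$(T_k-T_i)(H_k-\zeta)\le\sum_{r>i}w_r(H_r-\zeta).$$

Letting $k\to\infty$ and then $i\to\infty$ gives $H_k-\zeta=o(1/T_k)$.

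For large $k$ we have $\Psi_k-\Psi_{k-1}\le E_k$, so $\Psi_k$ has a limit in $[-\infty,\infty)$. Thus $V(x^k)$ converges, necessarily to $V(x^*)$. Lemma 3.5 gives $x^k\to x^*$.

In either variant, a piece $d$ that is used infinitely often equals $d^{x^k}$ infinitely often. Therefore $\mathcal F^d(x^*)=\mathcal F(x^*)$ for such $d$. Since $\sum E_k<\infty$ and $\sum w_k=\infty$, we have $\mu_k\to0$ and $\liminf K_k=0$. It follows that $\zeta=\mathcal F(x^*)$.

Finally, (13), (18) and $T_{k+1}/T_k\to1$ give $\sum T_ks_k\|G_k\|^2<\infty$, whereas $\sum T_ks_k=\infty$. Choose a subsequence with $G_k\to0$ and $d^k=d$. Passing to the limit in (12) shows that $x^*$ minimizes $\mathcal F^d$ over $\mathcal X$. ∎

We can now prove the main result.

**Theorem 3.7.** *Suppose that (S2) holds. Then*

$$\sum_k\|x^{k+1}-x^k\|<\infty$$

*in each of the following cases:*

- *(a) (D1) holds;*
- *(b) (D2) holds and the delayed variant is used;*
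- *(c) (D2) holds, Step 1 is performed at every iteration, and $\limsup_k\|\nabla\tilde f(y^k,\mu_k)\|_\infty<\lambda/v$.*

**Proof.** **Case (a).** Put $g_k=\sqrt{\mu_k/T_k}$. This sequence is nonincreasing, and $\sum s_kg_k<\infty$. Define

$$\tau_k=2\kappa\sum_{i<k}(\mu_i-\mu_{i+1})/g_i.$$

The sequence $\tau_k$ is bounded. Indeed, with $T_{-1}=0$,

$$\sum_i\frac{\mu_i-\mu_{i+1}}{g_i}\le2\sum_i\sqrt{T_i}\big(\sqrt{\mu_i}-\sqrt{\mu_{i+1}}\big)\le2\sum_i\sqrt{\mu_i}\big(\sqrt{T_i}-\sqrt{T_{i-1}}\big)\le2\sum_iw_ig_i.$$

Fix an integer $J$ with $(1-\bar\beta)\sqrt{\eta J}\ge6$, and let

$$b_k=\|\Delta_{k-1}\|+\|\Delta_k\|+s_kg_k,\qquad B_k=\Big(\sum_{i=k+1}^{k+J}s_i^2\|G_i\|^2\Big)^{1/2},\qquad\nu_k=\frac{s_kG_k}{b_k}\in\mathbb B.$$

Suppose that $m\ge k+J$ and $d^m=d^k$. By (13) and the monotonicity of $s_k$, we have $s_k(H_k-H_m)\ge\eta B_k^2/2$. Apply (12) with $z=x^{m+1}$, and use (11) and $\tilde F_m(x^{m+1})\le H_m$. This gives

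$$s_k\langle G_k,x^{k+1}-x^{m+1}\rangle+2\kappa s_k(\mu_k-\mu_m)\ge\frac\eta2B_k^2-\frac12\|\Delta_k\|^2-\frac12s_k^2\|G_k\|^2\ge\frac\eta2B_k^2-b_k^2.$$

Divide by $b_k$. Since $s_k/b_k\le1/g_k\le1/g_i$ for $i\ge k$, we obtain

$$\langle\nu_k,x^{k+1}-x^{m+1}\rangle+\tau_m-\tau_k\ge\frac{\eta B_k^2}{2b_k}-b_k\ge\sqrt\eta\,B_k-2b_k=:\delta_k.$$

The $\delta_k$ are bounded because the iterates are bounded. Let $\Lambda_N=\sum_{k\le N}\|\Delta_k\|$. Corollary 2.3, with $p_k=x^{k+1}$, labels $d^k$ and $\varepsilon=1$, gives

$$\sum_{k\le N}\delta_k\le C+\Lambda_N.\tag{20}$$

On the other hand, $\sum_{k\le N}b_k\le2\Lambda_N+C$. The Cauchy–Schwarz inequality and the bound $s_k\|G_k\|\ge\|\Delta_k\|-\bar\beta\|\Delta_{k-1}\|$ give

$$\sum_{k\le N}B_k\ge\frac1{\sqrt J}\sum_{k\le N}\sum_{i=k+1}^{k+J}s_i\|G_i\|\ge\sqrt J\sum_{i=J}^Ns_i\|G_i\|\ge(1-\bar\beta)\sqrt J\,\Lambda_N-C.$$

Thus $\sum_{k\le N}\delta_k\ge2\Lambda_N-C$. Comparison with (20) shows that $\Lambda_N$ is bounded.

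**Case (b).** Beyond the preceding results, we use only that $d^k$ has a constant value $d(j)$ on the $j$th block for large $j$. Below, $j$ is large, $m=k_j$ and $M=k_{j+1}$. Set

$$W_j=H_{k_j}-\zeta,\qquad a_j=\sqrt{2^jW_j},\qquad e_j=\sqrt{2^j\mu_{k_j}}.$$

Theorem 3.6 gives $a_j\to0$. Block $j-1$ contributes at least $ce_j$ to the series in (S2), so $\sum e_j<\infty$.

*Step 1: the length of a block.* Let $d$ be used infinitely often, and let $z\in\mathcal X$. Apply Lemma 3.4 with $Z=\{z\}$ and $\pi=0$. By Lemma 3.2, $t_k\|\Delta_k\|\le\sqrt{2T_kK_k}$, so $|\Psi_k|\le C\sqrt{T_k}$. Summing (17) over a block with $d(j)=d$ gives

$$(T_M-T_m)\big(\zeta-\mathcal F^d(z)\big)\le C\sqrt{T_M}.$$

Letting $j\to\infty$ along such blocks shows that $\mathcal F^d\ge\zeta$ on $\mathcal X$. By (14), $K_k\le H_k-\zeta$ for large $k$. Therefore

$$t_k\|\Delta_k\|\le Ca_j,\qquad w_kK_k\le o(1)\,a_j^2\qquad(k=m,M).\tag{21}$$

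Using $\liminf\gamma_kt_k>0$, (13) and the Cauchy–Schwarz inequality, we also get

$$\sum_{k=m}^{M-1}\|\Delta_k\|\le C\sum_{k=m}^{M-1}\sqrt{w_k(H_k-H_{k+1})}\le Ca_j.\tag{22}$$

It remains to show that $\sum a_j<\infty$.

*Step 2: a recursion for $a_j$.* Choose $\omega\in(0,1)$ with $\omega^2>2\vartheta/(1+\vartheta)$, and an integer $J$ with $2^{(1-J)/2}\le(1-\omega)/2$. The set

$$Z_j=\{z\in\mathcal X:\mathcal F^{d(j)}(z)\le H_{k_{j+J}}\}$$

is compact and convex, and it contains $x^*$. Put

$$\delta_j'=\operatorname{dist}(x^{m+1},Z_j),\qquad\delta_j''=\operatorname{dist}(x^{M+1},Z_j),\qquad\delta_j=\delta_j'+\delta_j''.$$

Apply Lemma 3.4 with $V=\frac12\operatorname{dist}^2(\cdot,Z_j)$. For $k=m,M$,

$$|\Psi_k|=\big|V(x^{k+1})+(t_k-1)\big(V(x^{k+1})-V(x^k)\big)\big|\le\tfrac12\delta_j^2+\delta_jt_k\|\Delta_k\|+w_kK_k.$$

Let $S=\sum_{k=m+1}^Mw_k(H_k-\zeta)$. By (13) and (15),

$$\sum_{k=m+1}^ME_k\le\vartheta\big(S+T_mW_j-T_MW_{j+1}\big)+w_MK_M+Ce_j^2.$$

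Summing (17) over the block and using (21), we obtain

$$(1-\vartheta)S+\vartheta T_MW_{j+1}\le\vartheta T_mW_j+(T_M-T_m)W_{j+J}+o(1)a_j^2+C(\delta_j^2+\delta_ja_j+e_j^2).$$

Now $S\ge(T_M-T_m)W_{j+1}$, $T_m\sim2^j$ and $T_M\sim2^{j+1}$. Since $W_j$ is nonincreasing, it follows that

$$\tfrac12(1+\vartheta)a_{j+1}^2\le(\vartheta+o(1))a_j^2+2^{-J}a_{j+J}^2+C(\delta_j^2+\delta_ja_j+e_j^2).$$

Apply Young's inequality to $\delta_ja_j$ and take square roots:

$$a_{j+1}\le\omega a_j+\tfrac12(1-\omega)a_{j+J}+C(\delta_j+e_j).$$

Sum from a fixed large index. Since $a_j$ is bounded and $\sum e_j<\infty$, there is $C_1$ such that

$$\sum_{j\le N}a_j\le C_1+C_1\sum_{j\le N}\delta_j.\tag{23}$$

*Step 3: the geometric inequality.* If $i\ge j+J$ and $d(i)=d(j)$, then (14) shows that $x^{k_i+1}$ and $x^{k_{i+1}+1}$ lie in $Z_j$.

Take $p_j=x^{k_j+1}$. Let $\nu_j$ be the unit vector pointing to $p_j$ from its projection onto $Z_j$, or $0$ if $p_j\in Z_j$. Then (9) holds for $\delta_j'$, with $\tau_j=0$ and labels $d(j)$. The same argument applies to $\delta_j''$ with $p_j=x^{k_{j+1}+1}$.

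Corollary 2.3 and (22) now give, for every $\varepsilon>0$,

$$\sum_{j\le N}\delta_j\le C_\varepsilon+\varepsilon\sum_{j\le N}a_j.$$

Taking $\varepsilon=1/(2C_1)$ and using (23) proves $\sum a_j<\infty$.

**Case (c).** By the proof of case (b), it suffices to show that $d^k$ is eventually constant. Since $x^k\to x^*$, this is clear for coordinates with $|x_i^*|\ne v$.

Let $x_i^*=v$; the case $x_i^*=-v$ is symmetric. Suppose that $k$ is large, $x_i^k<v$ and $x_i^k\le x_i^{k-1}$. Then $d_i^k=1$ and $x_i^{k+1}>0$, so optimality in (10) gives

$$x_i^{k+1}\le y_i^k-s_k\big(\nabla_i\tilde f(y^k,\mu_k)+\lambda/v\big)\le y_i^k\le x_i^k.$$

By induction, the coordinate never again exceeds $x_i^k<v$, which contradicts $x_i^*=v$. Hence there is no late passage from $[v,\infty)$ to $(-\infty,v)$, and $d_i^k$ is eventually constant. ∎

**Remark 1.** The gradient bound in (c) is the form in which the small cap is used in [19]. It holds, for example, if $f$ is $L_f$-Lipschitz on $\mathbb R^n$, $v<\lambda/L_f$, and the functions $\tilde f(\cdot,\mu)$ are convex and converge pointwise to $f$ on $\mathbb R^n$. In that case $\operatorname{dist}(\nabla\tilde f(y^k,\mu_k),\partial f(x^*))\to0$ by [12, Theorem 24.5]. Cases (a) and (b) place no restriction on $\lambda$ or $v$.

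**Remark 2.** Apart from case (c), the proofs use only that $\mathcal X$ is closed and convex, that $\Phi$ is a minimum of finitely many real-valued convex functions, and that $d^x$ attains this minimum. They therefore cover censored regression, whose loss is in general nonconvex. For $b\ge0$,

$$|\max\{t,0\}-b|=2\max\{t-b,0\}+b+\min\{0,-t\},$$

and the last term can be included in the pieces instead of being smoothed.

We now specialize to the algorithm of [19]. It is Algorithm 1 with (3) and the following rule, where $\alpha>0$. Define

$$\hat H_k=\tilde f(x^{k+1},\mu_k)+\kappa\mu_k+\lambda\Phi(x^{k+1})+(1-\gamma_k/2)K_k,$$

with $\mu_{-1}=\mu_0$, and set

$$\mu_{k+1}=\begin{cases}\mu_k,&\text{if }\hat H_{k-1}-\hat H_k\ge\alpha\mu_k^2,\\ \mu_0(k+1)^{-\sigma},&\text{otherwise.}\end{cases}\tag{24}$$

The proximal residual of [19] is

$$r_k=\big\|x^k-\operatorname{prox}_{\lambda\Phi^{d^k}}\big(x^k-\nabla\tilde f(x^k,\mu_k)\big)\big\|,$$

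where the proximal map is taken over $\mathcal X$.

**Corollary 3.8.** *Let Assumption 1 hold, let $\lambda,v>0$ be arbitrary, and let $\sigma\in(1/2,1)$. The iterates of Algorithm 1 with (3) and (24) have finite length and converge to a lifted stationary point $x^*$. Moreover,*

$$\mathcal F(x^k)\le\mathcal F(x^*)+o(k^{-(1-\sigma)}),\qquad\min_{i\le k}r_i^2=o(k^{-2(1-\sigma)}).$$

**Proof.** Condition (3) gives $\beta_k^2\le\max\{1/2,1-a/2\}$, so (D1) holds and $t_k$ is bounded. Since $\mu_k\ge\mu_0k^{-\sigma}$ for $k\ge1$, Assumption 2 holds and $ck^{1-\sigma}\le T_k\le Ck$.

The proof of (13) shows that $H_{k+1}\le\hat H_k\le H_k$. Hence (24) gives

$$\mu_{k+1}^2\le\mu_0^2(k+1)^{-2\sigma}+(H_{k-1}-H_{k+1})/\alpha.$$

This proves (S1). Theorem 3.6 then yields

$$\sum_{i>k}w_i\mu_i\le C\big(k^{1-2\sigma}+1/T_k\big)\le CT_k^{1-2\sigma}.$$

By the Cauchy–Schwarz inequality, block $j$ contributes at most $C2^{-j(\sigma-1/2)}$ to the series in (S2). Thus (S2) holds, and Theorems 3.6 and 3.7(a) give everything except the residual rate.

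For that rate, we first show

$$K_k\le C(H_{k-1}-H_{k+1}).\tag{25}$$

If $\mu_{k+1}\ge\mu_k/2$, then $\gamma_k\ge a/2$ and (13) applies. Otherwise, (24) forces $\mu_k=\mu_{k-1}$, so $\gamma_{k-1}\ge a$. Then (25) follows from $K_k\le2K_{k-1}+s_k\|G_k\|^2$ and (13). By (18), $\sum T_kK_k<\infty$.

The length of a proximal gradient step, divided by the stepsize, is nonincreasing in the stepsize [11]. The proximal gradient map with stepsize $s_k$ is $2$-Lipschitz and sends $y^k$ to $x^{k+1}$. Hence, once $s_k\le1$, we have as in [19]

$$s_kr_k\le\|\Delta_k\|+2\|y^k-x^k\|,\qquad\text{so}\qquad s_kr_k^2\le4K_k+16K_{k-1}.$$

Therefore $\sum k^{1-2\sigma}r_k^2<\infty$. The part of this series with indices in $[k/2,k]$ tends to $0$, which gives the rate. ∎

**Corollary 3.9.** *Let Assumption 1 hold, let $\lambda,v>0$ be arbitrary, and take*

$$\beta_k=\frac k{k+q},\qquad\mu_k=\frac{\bar\mu}{(k+3)\ln^p(k+3)},\qquad q>2,\quad\tfrac12<p<2.$$

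*Both variants of Algorithm 1 converge to a lifted stationary point $x^*$, and*

$$\mathcal F(x^k)\le\mathcal F(x^*)+o(\ln^pk/k).$$

*If $p>1$, then in cases (b) and (c) of Theorem 3.7 the length is finite, and the error term is $o\big(1/(k\ln^{2-p}k)\big)$ along a subsequence.*

**Proof.** The parameters are admissible, since

$$\frac{\mu_{k+1}}{\mu_k}\ge\Big(\frac{k+3}{k+4}\Big)^4\ge\Big(\frac k{k+2}\Big)^2.$$

Direct calculation gives

$$t_k=\frac{k+q-1}{q-1},\qquad w_k\sim\frac{\bar\mu}{L(q-1)\ln^pk},\qquad T_k\sim kw_k,\qquad\gamma_k\sim\frac{2q-1}k.$$

Thus Assumption 2 holds with (D2). Condition (S1) holds for $p>1/2$, and (S2) holds for $p>1$. Apply Theorems 3.6 and 3.7. For the last claim, $\sum a_j<\infty$ gives $\liminf ja_j=0$, and $\ln k_j$ is comparable to $j$. ∎

## 4. Examples

All three examples have $n=1$. The first shows that the active piece need not be identified.

**Example 4.1.** Let $\mathcal X=[0,2]$, $f(x)=|x-1|$, $v=1$ and $\lambda=1/2$. Let $\tilde\theta(t,\mu)$ equal $|t|$ for $|t|>\mu$, and $t^2/(2\mu)+\mu/2$ otherwise. With the Lipschitz function $g(\mu)=3\mu\sin\ln\mu$, take

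$$\tilde f(x,\mu)=\tilde\theta(x-1-g(\mu),\mu),\qquad L=2,\qquad\beta_k=0,\qquad\mu_k=(k+1)^{-3/4}.$$

By Theorems 3.6 and 3.7, the iterates have finite length and converge to the only lifted stationary point, $x^*=1$.

Put $u_k=x^k-1-g(\mu_k)$. For large $k$,

$$u_{k+1}=u_k-\tfrac12\mu_k\big(\tilde\theta'(u_k,\mu_k)+\epsilon_k\big)+o(\mu_k),\qquad\epsilon_k\in\{0,\tfrac12\}.$$

Hence $|u_{k+1}|\le\max\{|u_k|,\mu_k\}-\mu_k/8$ for large $k$. Since $\sum\mu_k=\infty$ and $\mu_{k+1}/\mu_k\to1$, eventually $|u_k|\le\mu_k$. Thus $(x^k-1)/\mu_k$ stays within $1$ of $3\sin\ln\mu_k$. It takes both signs infinitely often, so $d^k$ changes infinitely often.

In the other two examples, the parameters are fixed in advance, satisfy Assumption 2, and have $\mu_k\to0$. We use the sequence $\xi^k=x^k+t_k\Delta_k$, with $\xi^{-1}=x^0$. It satisfies

$$\xi^k=\xi^{k-1}-w_kG_k,\qquad x^{k+1}=(1-1/t_k)x^k+\xi^k/t_k.\tag{26}$$

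**Example 4.2 (divergence when (S1) fails).** Let $\mathcal X=[0,4]$, $v=1$, $f=0$ and $x^0=2$. Take $\tilde f(x,\mu)=g(\mu)x$, where $g$ is $\varepsilon$-Lipschitz and $g(0)=0$. This is a smoothing function with $\kappa=4\varepsilon$. As long as the iterates lie in $[2,3]$, we have $G_k=g(\mu_k)$.

Suppose that $\sum w_k\mu_k=\infty$. For each $m$, monotone convergence gives

$$\sum_kw_k\max\big\{0,\min\{\mu_m-\mu_k,\ \mu_k-\mu_M\}\big\}\to\infty\qquad(M\to\infty).$$

For large $M$, we can therefore let $g$ be a tent on $[\mu_M,\mu_m]$, with slopes at most $\varepsilon$ in absolute value, that moves $\xi^k$ monotonically from $2$ to $3$. Keep $g=0$ afterwards until $x^k>11/4$. This happens by (26) and Lemma 3.2. Then use a tent of the opposite sign to return $\xi^k$ to $2$, wait until $x^k<9/4$, and repeat. The iterates stay in $[2,3]$ and do not converge.

The example also applies to the adaptive rule (24) when $\sigma\le1/2$. Take $\beta_k=0$ and $\mu_k=\mu_0k^{-\sigma}$ for $k\ge1$. Then $|\Delta_k|\le\varepsilon\mu_k^2/L$ and $\mu_{k-1}-\mu_k\le C\mu_k^2$. Hence

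$$\hat H_{k-1}-\hat H_k\le C\varepsilon\mu_k^2\qquad(k\ge0),$$

with $C$ independent of $\varepsilon\le1$. For small $\varepsilon$ the test in (24) always fails, so (24) produces exactly this schedule.

Here $L_f$ can be taken arbitrarily small, so the cap is small, and $\nabla\tilde f(\cdot,\mu)\to\nabla f$ uniformly. Thus [19, Theorem 3.7] fails for $\sigma\le1/2$, and the lower endpoint in Corollary 3.8 is sharp.

**Example 4.3 (infinite length when (S2) fails).** Suppose that (S2) fails and that the schedule is *regular*, meaning that $T_m\mu_m\le CT_k\mu_k$ for $m\ge k$. Let

$$e_j=\sqrt{2^j\mu_{k_j}},\qquad\rho_j=\min_{i\le j+3}e_i.$$

Then $\sum e_j=\infty$ and $\rho_j\ge ce_{j+3}$. Choose $J\ge4$ so that $\mu_{k_{j+J}}\le\mu_{k_{j+3}}/4$ for all $j$. Let $\mathcal J=\{j_0,j_0+J,\dots\}$, with $j_0$ large. Since $\rho_j$ is nonincreasing, $\sum_{j\in\mathcal J}\rho_j=\infty$.

Let the signs $\epsilon_j=\pm1$ alternate along $\mathcal J$. Let $\chi_j$ be the trapezoidal function that equals $1$ on $[\mu_{k_{j+3}},\mu_{k_j}]$ and vanishes outside $(\mu_{k_{j+3}}/2,\,2\mu_{k_j})$. These open intervals are disjoint for $j\in\mathcal J$. Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{t-1,0\}\}$ for $t\ge0$. On $\mathcal X=\mathbb R$ define

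$$\tilde f(x,\mu)=\sum_{j\in\mathcal J}2^{-j}\rho_j^2\,\psi\big(x/\rho_j+3\epsilon_j\chi_j(\mu)\big),\qquad f=\tilde f(\cdot,0).$$

The loss $f$ is convex, Lipschitz and coercive. Since $2^{-j}\rho_j^2\le8\mu_{k_{j+3}}$, Definition 3.1 holds with $\kappa=48$ and $\tilde L=2^{1-j_0}\bar\mu<L$. For $j\in\mathcal J$,

$$\epsilon_j\tilde f'(x,\mu_k)\ge2^{-j-1}\rho_j\qquad\text{if }k_j\le k\le k_{j+3}\text{ and }\epsilon_jx\ge-\rho_j.\tag{27}$$

Indeed, the $j$th term contributes $2^{-j}\rho_j$, the earlier terms contribute nonnegatively, and the later terms total at most $2^{-j-1}\rho_j$ in absolute value.

First run the iteration with no penalty. For $j\in\mathcal J$, let $\Lambda$ be the sum of $|\Delta_k|$ over $k_j\le k\le k_{j+J+3}$. We claim that $\Lambda\ge c\rho_{j+J}$.

We may assume $2\Lambda\le\rho_{j+J}$. Choose $i\in\{j,j+J\}$ with $\epsilon_ix^{k_j}\ge0$. Then $\epsilon_iy^k\ge-\rho_i$ on blocks $i$, $i+1$ and $i+2$. By (26) and (27), $\xi^k$ is monotone on these blocks and moves by at least $\rho_i/2$ over the middle one.

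By Lemma 3.2, the sum of $1/t_k$ over each late block is at least $c$. So blocks $i$ and $i+2$ each contain an index with $|\xi^k-x^k|=t_k|\Delta_k|\le C\Lambda$. Hence $\rho_i/2\le(2C+1)\Lambda$, which proves the claim.

Each $k$ belongs to at most two of the ranges defining $\Lambda$, so the total length is infinite. The iterates are bounded by the argument of Lemma 3.3. Translate $\tilde f$ and $x^0$ so that all iterates exceed $v$. They are then the iterates of Algorithm 1 for every $\lambda>0$.

In particular, for the parameters of Corollary 3.9 with $1/2<p\le1$, the iterates always converge but may have infinite length.

## 5. Conclusion

The SPGE algorithm has finite length for every level-bounded capped-$l_1$ problem with a convex loss when $\sigma\in(1/2,1)$, and it may diverge when $\sigma\le1/2$. Neither a small cap, nor identification of the active piece, nor the KL property is needed. Convergence to a lifted stationary point extends to Nesterov extrapolation without restart.

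Two limitations remain. We have not proved finite length when Nesterov extrapolation, an arbitrary cap and an update of the piece at every iteration are used together. Also, the objective rate of Corollary 3.9 along the whole sequence is a logarithmic factor slower than the rate in [15], which requires a small cap and a proximal oracle.
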